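# On the number of observations wasted by cross-validation for discrete kernel estimators

Claude

*Autonomous unpublished manuscript*

*Sur le nombre d'observations perdues par validation croisée pour les estimateurs à noyau discret*

**Abstract.** This note asks how many observations can be lost, in the worst case and for the quadratic risk, when the empirical frequencies are replaced by a discrete kernel estimator with least-squares cross-validated bandwidths. For a class of translation-invariant kernels on $\mathbb Z^d$ containing the generalized triangular ones, this number is bounded, uniformly in the sample size $n$ and in the distribution. For symmetric irreducible kernels linear in the bandwidth on a finite abelian group, it has one of the four orders $n$, $\sqrt{n/\log n}$, $n^{1/3}$ and $1$, according to an explicit spectral criterion. For the Aitchison–Aitken kernel, it is of order $n$ with two to four categories, equivalent to $6\sqrt{n/\log n}$ with five, and bounded with six or more.

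**Résumé.** Combien d'observations peut-on perdre, au pire et pour le risque quadratique, en lissant les fréquences empiriques par validation croisée ? Pour une classe de noyaux invariants par translation sur $\mathbb Z^d$, contenant les noyaux triangulaires généralisés, ce nombre est borné uniformément en la taille $n$ et en la loi. Pour les noyaux symétriques irréductibles et linéaires en la fenêtre sur un groupe abélien fini, il est d'ordre $n$, $\sqrt{n/\log n}$, $n^{1/3}$ ou $1$, selon un critère spectral explicite.

## 1. Introduction

Consider $n\ge2$ independent observations $X_1,\dots,X_n$ from a probability mass function (p.m.f.) $f$ on a countable set $\mathcal S$; here $f$ may vanish at some points. Write $p$ for the empirical frequencies and $\|\cdot\|$ for the norm of $\ell^2(\mathcal S)$. A discrete associated kernel $K_{x,h}$ [7] gives the estimator
$$(K_hp)(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),$$
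with risk $\mathrm{MISE}(h)=\mathbb E\|K_hp-f\|^2$. Let $\hat h=\hat h(p)$ be any global minimizer of
$$\mathrm{CV}(h)=\|K_hp\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_{X_i,h}(X_j),$$
and put $R_{\rm cv}=\mathbb E\|K_{\hat h}p-f\|^2$. The frequencies have risk $R_0=V/n$, with $V=1-\|f\|^2$, so they reach the risk $R_{\rm cv}$ with $V/R_{\rm cv}$ observations. The largest number of observations that smoothing can waste is therefore
$$D_n=\sup_f\Big(n-\frac V{R_{\rm cv}}\Big),\tag{1}$$
where $f$ ranges over all p.m.f.s other than point masses. This is a worst-case version of the deficiency of Hodges and Lehmann [5].

The question comes from Senga Kiessé [12], who studies cross-validation and a plug-in rule for the triangular kernels of [8,9]. In his Poisson simulations both rules beat the frequencies. But his optimal bandwidth is of order $1/n$, so that the gain from smoothing is of order $n^{-2}$, which is also the order of the cost of choosing the bandwidth. It is thus not clear how much can be lost at other distributions.

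Cross-validation for cell probabilities goes back to Stone [14]. Its large-sample behaviour has been studied by Bowman et al. [3], Grund [4] and Ouyang et al. [11], the last of whom stress the special role of uniform distributions. See Huang et al. [6] for more recent work on counts. Asymptotics at a fixed $f$ do not control (1). Nor do general oracle inequalities such as those of Arlot and Lerasle [2], since bounding $D_n$ requires a remainder of order $V/n^2$, uniformly in $f$.

The closest results concern Gaussian means. Stein [13] and Li and Hwang [10] improve on the raw data by adaptive smoothing, under a condition comparing a trace with a largest eigenvalue. Tibshirani and Rosset [15] show that shrinkage tuned by an unbiased risk estimate dominates the raw data from dimension five on. The threshold $N=4\lambda$ in Theorem 3.5 is the one suggested by these Gaussian computations, but they do not give the behaviour of $D_n$ at the threshold. The order of $D_n$ does not seem to have been determined before for any kernel.

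This note bounds $D_n$ on $\mathbb Z^d$ for the kernels of Section 2, with no assumption on $f$ (Theorem 3.4). It then gives the order of $D_n$ for symmetric irreducible linear kernels on finite abelian groups (Theorem 3.5). Section 4 contains examples, and shows that the asymmetric plug-in rule of [12] can waste almost the whole sample.

## 2. Discrete associated kernels

From now on, $\mathcal S$ is $\mathbb Z^d$ or a finite abelian group with at least two elements. The bandwidth $h$ ranges over $H=[0,b]^k$, and $|h|=\sum_jh_j$. We take $K_{x,h}(x+y)=\kappa_h(y)$, where $\kappa_h$ is a p.m.f., continuous in $h$ and supported in a fixed finite set containing $0$.

Let $\mathcal E$ be the span of the corresponding shifts $\tau_yg=g(\cdot+y)$, with the operator norm, and let $L_h=I-K_h\in\mathcal E$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on the family of kernels unless otherwise stated. The hypotheses are the following.

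**K1.** $1-K_{x,h}(x)\ge c|h|$ for $h\in H$.

**K2.** There is a linear map $h\mapsto A_h$ from $\mathbb R^k$ to $\mathcal E$ such that
$$\|(L_h-A_h)g\|\le C|h|\min\{\|L_hg\|,\|A_hg\|\},\qquad h\in H,\ g\in\ell^2(\mathcal S).$$

They strengthen the expansion H1′ of the modal probability in [12]. They imply
$$\|L_h\|\le C|h|,\qquad\|L_h-A_h\|\le C|h|^2,\qquad\|L_hg\|\asymp\|A_hg\|.$$
Since $A_h=\lim_{t\downarrow0}L_{th}/t$, both $L_h$ and $A_h$ have the form
$$\sum_{y\ne0}\alpha_y(I-\tau_y),\qquad\alpha_y\ge0,\quad\sum_{y\ne0}\alpha_y\asymp|h|.\tag{2}$$

**Example** (Kokonendji and Zocchi [9]). On $\mathbb Z$, the generalized triangular kernel with arms $a_1,a_2\ge1$ is $\kappa(y)=w_y/P$, where $P=\sum_yw_y$, $w_0=1$ and
$$w_{-j}=1-\Big(\frac j{a_1+1}\Big)^{h_1}\ \ (1\le j\le a_1),\qquad w_j=1-\Big(\frac j{a_2+1}\Big)^{h_2}\ \ (1\le j\le a_2).$$
We let $(h_1,h_2)$ range over $[0,\infty]^2$. The symmetric kernel is the one-bandwidth family $a_1=a_2=a$, $h_1=h_2$. A change of parameter does not affect the cross-validated estimator.

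**Proposition 2.1.** *After a change of parameter, the generalized and the symmetric triangular kernels satisfy K1 and K2, and are analytic in the parameter near $0$.*

**Proof.** Parametrize each arm by its normalized first moment:
$$t_1=\frac{\sum_{j=1}^{a_1}jw_{-j}}{\sum_{j=1}^{a_1}j},\qquad t_2=\frac{\sum_{j=1}^{a_2}jw_j}{\sum_{j=1}^{a_2}j}.$$
Each map $h_i\mapsto t_i$ is a homeomorphism from $[0,\infty]$ onto $[0,1]$, analytic with positive derivative at $0$. On arm $i$ we can thus write $w_y=w_y't_i+\rho_y$, with $w'_y>0$ constant and $|\rho_y|\le Ct_i^2$. By the choice of $t_i$, we have $\sum y\rho_y=0$ on each arm. The weights decrease along each arm, so $w_{-1}\ge t_1$, $w_1\ge t_2$ and $w'_{\pm1}\ge1$. As $1\le P\le1+C|t|$, K1 follows.

Let $A_t=\sum_{y<0}w'_yt_1(I-\tau_y)+\sum_{y>0}w'_yt_2(I-\tau_y)$. For $|\theta|\le\pi$, the Fourier multipliers satisfy
$$\operatorname{Re}\widehat A_t(\theta)\ge|t|(1-\cos\theta),\qquad\operatorname{Re}P\widehat L_t(\theta)\ge|t|(1-\cos\theta),$$
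$$|P\widehat L_t(\theta)-\widehat A_t(\theta)|=\Big|\sum_{y\ne0}\rho_y(1-e^{iy\theta})\Big|\le C|t|^2\theta^2.$$
Hence $|\widehat L_t|\le C|\widehat A_t|$ and
$$|\widehat L_t-\widehat A_t|\le C|t|^2\theta^2+(P-1)|\widehat L_t|\le C|t||\widehat L_t|.$$
Parseval's identity gives K2. For the symmetric kernel, take $t_1=t_2$. □

## 3. Cross-validated kernel estimator

Hypotheses K1 and K2 are assumed throughout this section. Put
$$\Delta_n(f)=n^2(R_{\rm cv}-R_0),\qquad D_n^*=\sup_f\frac{\Delta_n(f)}V,\qquad\text{so that}\qquad D_n=\frac{D_n^*}{1+D_n^*/n}.\tag{3}$$

### 3.1. Cost and gain of the bandwidth choice

For a p.m.f. $g$, let $\Sigma_g=\operatorname{diag}(g)-gg^\top$ and $V_g=\operatorname{tr}\Sigma_g=1-\|g\|^2$. For $M\in\mathcal E$, let
$$T_g(M)=\operatorname{tr}(M\Sigma_g)=M(0,0)-\langle g,Mg\rangle.$$
Then $|T_g(M)|\le\|M\|V_g$, and $T_g(I-\tau_y)\ge V_g$ for $y\ne0$. By (2),
$$T_g(L_h)\asymp T_g(A_h)\asymp|h|V_g.\tag{4}$$

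Write $\xi_i=\delta_{X_i}-f$, $e=p-f$, $\varepsilon=\|e\|$ and $\beta=1+n\varepsilon^2$. Since $\|\xi_i\|^2\le2$ and $\mathbb E\|\xi_i\|^2=V$, the Marcinkiewicz–Zygmund inequality in a Hilbert space gives
$$\mathbb E\varepsilon^{2j}\le C_jn^{-j}\,\mathbb E\|\xi_1\|^{2j}\le C_j'Vn^{-j},\qquad j\ge1.\tag{5}$$
In particular, all moments of $\beta$ are bounded.

Expanding the criterion and the loss yields
$$G(h):=\mathrm{CV}(h)-\mathrm{CV}(0)=\|L_hp\|^2-\frac2{n-1}T_p(L_h),$$
$$\|K_hp-f\|^2-\varepsilon^2=G(h)-2Z(L_h).\tag{6}$$
Here $Z(M)=\langle e,Mf\rangle+U(M)$, and
$$U(M)=\langle e,Me\rangle-\frac{T_p(M)}{n-1}=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,M\xi_j\rangle$$
is a degenerate U-statistic. For fixed $M$, $Z(M)$ is centred.

Let $m=\max f$ and $\sigma=\|\Sigma_f\|$, so that $\sigma\le\min(m,V)$. We have $\mathbb E\langle\xi_1,M\xi_2\rangle^2\le\sigma V\|M\|^2$. As $\mathcal E$ has finite dimension, the norms of the linear forms $U$ and $Z$ on $\mathcal E$ satisfy
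$$\mathbb E\|U\|^2\le C\sigma V/n^2,\qquad\mathbb E\|Z\|^2\le CV/n.\tag{7}$$
Finally, define
$$q(g)=\min_{h\ge0,\,|h|=1}\|A_hg\|,\qquad\eta(g)=\frac1{1+nq(g)^2},\qquad\eta=\eta(f).$$
The point of the next result is that the cost and the gain carry the same factor $\eta$, which may lie anywhere between $c/n$ and $1$.

**Proposition 3.1.** *For every $n\ge2$ and every $f$,*
$$R_{\rm cv}-\min_H\mathrm{MISE}\le C\sqrt{\sigma V}\,\frac\eta n,\qquad R_0-\min_H\mathrm{MISE}\ge cV^2\,\frac\eta n.$$
*In particular, $\Delta_n(f)\le CV/q(f)^2$ whenever $q(f)>0$.*

**Proof.** *The gain.* For $h$ in a direction attaining $q(f)$, (4) gives
$$\mathrm{MISE}(h)-R_0=\|L_hf\|^2+\mathbb E\|L_he\|^2-\frac2nT_f(L_h)\le\frac{C|h|^2}{n\eta}-\frac{c|h|V}n.$$
Taking $|h|$ equal to a small multiple of $\eta V$ proves the second inequality.

*Size of the bandwidths.* Let $F_g(h)=\|A_hg\|^2-2T_g(A_h)/(n-1)$, and let $h_*$ be a minimizer of $F_f$ on $H$. Since $G(\hat h)\le0$ and $F_f(h_*)\le0$, both pairs $(h,g)=(\hat h,p)$ and $(h_*,f)$ satisfy
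$$\|A_hg\|^2\le C|h|V_g/n.\tag{8}$$
This gives $nq(g)^2|h|\le CV_g$.

We also have $|h|\le CV_g$. Indeed, $g$ is within $2V_g$ of a point mass, and $q(\delta_x)\ge c$ by (2). As $q$ is Lipschitz, $q(g)\ge c/2$ when $V_g$ is below a small constant, and the previous bound applies. For larger $V_g$, use the boundedness of $H$. Thus $|h|\le CV_g\eta(g)$.

The Lipschitz property of $q$ also gives $\eta(p)\le C\beta\eta$, and we have $V_p\le V+2\varepsilon$. So $s=|\hat h|+|h_*|$ satisfies $s\le C\eta\beta(V+\varepsilon)$, and by (5),
$$\mathbb E(s^2\beta)\le C\eta^2V.\tag{9}$$

*Stability of the fit.* By (8) and $s\le C$, we have $\|A_hg\|^2\le Cs\beta/n$ for all four choices $h\in\{\hat h,h_*\}$, $g\in\{p,f\}$. At these two bandwidths, K2 then gives
$$|G(h)-F_p(h)|\le C|h|\,\|A_hp\|^2+C|h|^2/n\le Cs^2\beta/n.$$
Hence $F_p(\hat h)-F_p(h_*)\le Cs^2\beta/n$.

Put $M=A_{\hat h}-A_{h_*}$. As $h_*$ minimizes the quadratic function $F_f$ on a convex set,
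$$\|Mf\|^2\le F_f(\hat h)-F_f(h_*)\le Cs^2\beta/n+|J(\hat h)-J(h_*)|,$$
where
$$J(h)=F_p(h)-F_f(h)=2\langle A_hf,A_he\rangle+\|A_he\|^2+\frac2{n-1}\big\langle e,(A_h+A_h^\top)f+A_he\big\rangle.$$
Convolution operators commute. Therefore $\|M^\top f\|=\|Mf\|$ and
$$\langle A_{\hat h}f,A_{\hat h}e\rangle-\langle A_{h_*}f,A_{h_*}e\rangle=\langle Mf,A_{\hat h}e\rangle+\langle M^\top f,A_{h_*}^\top e\rangle.$$
It follows that
$$|J(\hat h)-J(h_*)|\le C(s+1/n)\big(\varepsilon\|Mf\|+s\varepsilon^2\big),$$
and then that $\|Mf\|^2\le C(s^2\beta/n+\varepsilon^2/n^2)$. By K2, also $\|(L_{\hat h}-A_{\hat h})f\|^2\le Cs^2\beta/n$. Using (9) and $\eta\ge c/n$, we obtain
$$\mathbb E\|(L_{\hat h}-A_{h_*})f\|^2\le C\eta^2V/n.\tag{10}$$

*The cost.* As in [15, Theorem 1], we use $\mathbb EG(\hat h)\le\min_H\mathbb EG$. Since $\mathbb E\langle e,A_{h_*}f\rangle=0$, (6) gives
$$R_{\rm cv}-\min_H\mathrm{MISE}\le-2\,\mathbb E\langle e,(L_{\hat h}-A_{h_*})f\rangle-2\,\mathbb EU(L_{\hat h}).$$
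In the first term, $e$ may be replaced by its orthogonal projection on the fixed space $\mathcal Ef$. The expected squared norm of this projection is at most $\sigma\dim(\mathcal E)/n$. By the Cauchy–Schwarz inequality, (7), (9) and (10), both terms are at most $C\sqrt{\sigma V}\eta/n$.

The last assertion follows from $\sigma\le V$ and $\min_H\mathrm{MISE}\le R_0$. □

Some waste always occurs.

**Proposition 3.2.** *We have $\liminf_nD_n^*>0$.*

**Proof.** Fix $z\ne0$ and a large $n$. Consider the sample for which $p=\delta_0+e_0$, with $e_0=(\delta_z-\delta_0)/n$. Then $V_p\ge1/n$. By (4),
$$-C|\hat h|V_p/n\le G(\hat h)\le\min_H\big(C|h|^2-c|h|V_p/n\big)\le-c'(V_p/n)^2,$$
so $|\hat h|\ge c/n^2$. By (2),
$$-n\langle e_0,L_{\hat h}p\rangle=(L_{\hat h}p)(0)-(L_{\hat h}p)(z)\ge(c-C/n)|\hat h|.$$
Hence $\|K_{\hat h}p-\delta_0\|^2\ge2/n^2+c/n^3$.

Now take $f=(1-t)\delta_0+t\delta_z$ and let $t\to0$. The above value of $p$ has probability equivalent to $nt$, while $R_0\sim2t/n$. Thus $\liminf_{t\to0}R_{\rm cv}/R_0\ge1+c/(2n)$, which gives $D_n^*\ge c/2$. □

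Call the kernel *regular symmetric* if $k=1$, $\kappa_h(y)=\kappa_h(-y)$, and $h\mapsto\kappa_h$ is of class $C^2$ near $0$. In this case write
$$A_h=hA,\qquad T(g)=A(0,0)-\langle g,Ag\rangle,\qquad Q(g)=\|Ag\|^2,\qquad\phi=T/Q.$$
When $Q(g)>0$, define, with all functions evaluated at $g$,
$$\Delta(g)=-\frac{T^2}Q-2\langle\nabla\phi,\Sigma_gAg\rangle=-\frac{T^2}Q+\frac{4\langle Ag,\Sigma_gAg\rangle}Q+\frac{4T\langle A^2g,\Sigma_gAg\rangle}{Q^2}.\tag{11}$$
At a fixed $f$, the next expansion is a standard delta-method computation. What is needed here is a remainder that is uniform and proportional to $V$.

**Proposition 3.3.** *For a regular symmetric kernel and each $q_0>0$, we have $\Delta_n(f)=\Delta(f)+O(V/\sqrt n)$ as $n\to\infty$, uniformly over $q(f)\ge q_0$.*

**Proof.** Constants may depend on $q_0$. Let $\Omega=\{\|A\|\varepsilon\le q_0/2\}$. By (5), $\Pr(\Omega^c)\le CV/n^4$.

On $\Omega$, (8) gives $\hat h\le CV_p/n$. If $V_p>0$, then $G'(0)<0$, so $G'(\hat h)=0$ for large $n$. This equation reads
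$$\hat hQ(p)=\frac{T(p)}{n-1}+O(\hat h^2+\hat h/n).$$
Therefore, on $\Omega$,
$$nL_{\hat h}=\phi(p)A+O(V_p/n),\qquad n^2G(\hat h)=-(T^2/Q)(p)+O(V_p/n).$$
Both relations are trivial when $V_p=0$. Moreover, $|G(\hat h)|\le C/n$ always holds, and $\mathbb EV_p^2\le\mathbb EV_p\le V$. Taylor's formula and (5) now give
$$n^2\,\mathbb EG(\hat h)=-(T^2/Q)(f)+O(V/n),$$
$$\mathbb E\big\|nL_{\hat h}-\{\phi(f)+\langle\nabla\phi(f),e\rangle\}A\big\|^2\le CV/n^2.$$
Since $U(A)$ is uncorrelated with $e$, (7) yields
$$n^2\,\mathbb EZ(L_{\hat h})=\langle\nabla\phi(f),\Sigma_fAf\rangle+O(V/\sqrt n).$$
The result follows from (6). □

### 3.2. Kernels on the integers

On $\mathbb Z^d$, a p.m.f. with a large atom is necessarily rough, and then the selected bandwidth is small. If it has no large atom, the gain in Proposition 3.1 exceeds the cost.

**Theorem 3.4.** *Let $\mathcal S=\mathbb Z^d$ and assume K1 and K2.*

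*(i) There is $m_0>0$ such that, for all $n\ge2$ and all $f$ with $m=\max f\le m_0$,*
$$R_0-R_{\rm cv}\ge(1-C\sqrt m)\big(R_0-\min_H\mathrm{MISE}\big)>0.$$

*(ii) We have $\sup_{n\ge2}D_n\le C$. Thus $R_{\rm cv}\le V/(n-C)$ for all $n>C$ and all $f$.*

*(iii) For a regular symmetric kernel, $D_n=D_\infty+O(n^{-1/2})$, where $D_\infty=\sup_f\Delta(f)/V_f\in(0,\infty)$.*

**Proof.** Since $V\ge1-m$ and $\sigma\le m$, assertion (i) follows from Proposition 3.1.

For (ii) we use an elementary inequality of Nash type. Let $f(x)=m$ and $y\ne0$. The points $x+jy$, $0\le j\le\lfloor2/m\rfloor$, are distinct. As the total mass is $1$, we have $f\le m/2$ at one of them. The Cauchy–Schwarz inequality along this progression gives $\|f-\tau_yf\|^2\ge m^3/8$. By (2) and $\|f\|\le1$,
$$\|A_hf\|\ge\langle f,A_hf\rangle=\frac12\sum_{y\ne0}\alpha_y\|f-\tau_yf\|^2\ge c|h|m^3.$$
Thus $q(f)\ge cm^3$. For $m>m_0$, Proposition 3.1 gives $\Delta_n(f)\le CV$. For $m\le m_0$, we have $\Delta_n(f)<0$ by (i). With (3), this proves (ii).

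For (iii), Proposition 3.3 applies to each $f$, and uniformly on $\{m>m_0\}$. On $\{m\le m_0\}$, both $\Delta_n$ and its limit $\Delta$ are nonpositive. By Proposition 3.2, this last set does not affect the suprema for large $n$. Hence $D_n^*=D_\infty+O(n^{-1/2})$ with $0<D_\infty<\infty$, and (3) concludes the proof. □

### 3.3. Kernels on a finite set

Now let $\mathcal S$ have $N\ge2$ elements. Take
$$K_h=(1-h)I+h\sum_yw(y)\tau_y,\qquad0\le h\le b,\tag{12}$$
where $0<b\le1$, and $w$ is a symmetric p.m.f. with $w(0)=0$ whose support generates $\mathcal S$. This is a regular symmetric kernel satisfying K1 and K2, with $A=I-\sum_yw(y)\tau_y$.

The matrix $A$ is positive semidefinite, has trace $N$, and vanishes exactly on the constants. Let $\lambda$ be its largest eigenvalue, and let
$$\gamma=\max\Big\{\sum_xv(x)^3:\ Av=\lambda v,\ \|v\|=1\Big\}\ge0.$$
We have $N\le(N-1)\lambda$, with equality if and only if $\lambda$ is the only nonzero eigenvalue. So $N=4\lambda$ forces $N\ge5$, and the following cases are exhaustive.

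**Theorem 3.5.** *For the kernel (12), as $n\to\infty$:*

*(i) if $N<4\lambda$, then $D_n\asymp n$;*

*(ii) if $N=4\lambda=5$, then $D_n\sim6\sqrt{n/\log n}$;*

*(iii) if $N=4\lambda>5$ and $\gamma>0$, then $D_n\asymp n^{1/3}$;*

*(iv) if $N>4\lambda$, or if $N=4\lambda>5$ and $\gamma=0$, then $D_n\asymp1$.*

The proof needs a risk formula valid near the uniform p.m.f. $\pi$, where $Q$ vanishes. Put
$$r=\|f-\pi\|,\qquad\omega(g)=\frac1{1+n\|g-\pi\|^2},\qquad B=\{g:(n-1)bQ(g)\le T(g)\}.$$
In the hyperplane $\sum_xg(x)=1$, the set $B$ is an ellipsoid centred at $\pi$ with axes of order $n^{-1/2}$. We have $\hat h=b$ if $p\in B$, and $\hat h=\phi(p)/(n-1)$ otherwise. The triangle inequality gives
$$\omega(f)/(2\beta)\le\omega(p)\le2\beta\,\omega(f).\tag{13}$$

**Lemma 3.6.** *For large $n$, the following hold uniformly over $r\le1/(2N)$.*

*(a) We have $\Pr(p\in B)\le Ce^{-nr^2/4}$. If $nr^2\le\log n$, then*
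$$\log\Pr(p\in B)=-Nnr^2/2+O(\sqrt{\log n}).$$

*(b) There is $b'=b'(n,f)\in[b/2,2b]$ such that*
$$\Delta_n(f)=\mathbb E[\Delta(p);\,p\notin B]-b'n\Pr(p\in B)+O(\sqrt n\,\omega(f)).$$

*(c) Let $\Psi$ be smooth and positively homogeneous of degree $-j$, $j\in\{1,2\}$, on the nonzero vectors with sum zero. If $nr^2$ exceeds a large constant, then*
$$\mathbb E[\Psi(p-\pi);\,p\notin B]=\Psi(f-\pi)+O_\Psi(n^{-1/2}r^{-j-1}).$$

**Proof.** (a) For the possible values $z$ of $p$ within $O(n^{-1/2})$ of $\pi$, Stirling's formula gives
$$\Pr(p=z)\asymp n^{-(N-1)/2}e^{-n\,\mathrm{KL}(z,f)},$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence. The number of these values in $B$ is of order $n^{(N-1)/2}$. Pinsker's inequality gives $n\,\mathrm{KL}(z,f)\ge nr^2/4-C$. If $nr^2\le\log n$, Taylor's formula gives $n\,\mathrm{KL}(z,f)=Nnr^2/2+O(\sqrt{\log n})$. This proves (a).

Let $\Xi$ be the event that $p$ lies within $\sqrt2/n$ of the boundary of $B$. This shell contains $O(n^{(N-2)/2})$ possible values of $p$, so the same bounds give
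$$\Pr(\Xi)\le Cn^{-1/2}e^{-nr^2/4}\le Cn^{-1/2}\omega(f).\tag{14}$$

(b) Define $\Phi(g)=bAg$ on $B$ and $\Phi(g)=\phi(g)Ag/(n-1)$ on the rest of the simplex. Then
$$R_{\rm cv}-R_0=\mathbb E\|\Phi(p)\|^2-2\,\mathbb E\langle e,\Phi(p)\rangle.$$
We use Stein's device of an exchangeable pair. If $X'$ is a further independent observation, then $\mathbb E\langle e,\Phi(p)\rangle=\mathbb E\langle\delta_{X_1}-\delta_{X'},\Phi(p)\rangle$. Exchanging $X_1$ and $X'$, and writing $u_{xy}=\delta_x-\delta_y$, we get
$$\mathbb E\langle e,\Phi(p)\rangle=\frac12\,\mathbb E\sum_{x,y}p(x)f(y)\big\langle u_{xy},\Phi(p)-\Phi(p-u_{xy}/n)\big\rangle.$$

The map $\Phi$ is continuous, and smooth on each side of the boundary of $B$. Outside $B$, its $j$th derivative is $O(n^{-1}\|g-\pi\|^{-j-1})$. On both sides, therefore, $\|\Phi'\|\le C\omega$ and $\|\Phi''\|\le C\sqrt n\,\omega$. On the boundary, set $\Phi'=bA$. Since $\omega$ changes by a bounded factor over a distance $\sqrt2/n$,
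$$n\{\Phi(p)-\Phi(p-u_{xy}/n)\}=\Phi'(p)u_{xy}+O\big(n^{-1/2}\omega(p)+\mathbf 1_\Xi\big).$$
Also $\frac12\sum_{x,y}p(x)f(y)u_{xy}u_{xy}^\top=\Sigma_p+O(\varepsilon)$. By (5), (13) and (14),
$$\Delta_n(f)=\mathbb E\big[n^2\|\Phi(p)\|^2-2n\operatorname{tr}\{\Sigma_p\Phi'(p)\}\big]+O(\sqrt n\,\omega(f)).$$
Outside $B$, the integrand is $\Delta(p)+O(\omega(p))$ by (11); the error comes from replacing $n-1$ by $n$. On $B$, it equals $n^2b^2Q(p)-2nbT(p)$. This lies in $[-2nb,-nb/2]$, because there $1-C/n\le T(p)\le1$ and $(n-1)bQ(p)\le T(p)$.

(c) If $\varepsilon\le r/2$, then $p\notin B$ and $|\Psi(p-\pi)-\Psi(f-\pi)|\le C\varepsilon r^{-j-1}$. If $\varepsilon>r/2$, use $1\le2\varepsilon/r$ together with
$$|\Psi(p-\pi)|\mathbf 1_{p\notin B}\le C\{n\omega(p)\}^{j/2}\le C\beta r^{-j}.$$
In both cases the error is at most $C\beta\varepsilon r^{-j-1}$, and (5) applies. □

**Proof of Theorem 3.5.** By (3), it suffices to estimate $D_n^*$, and in case (i) only from below. If $r>1/(2N)$, then $q(f)\ge c$, and Proposition 3.1 gives $\Delta_n(f)\le CV$. We may thus assume $r\le1/(2N)$, in which case $V=1-1/N-r^2\ge1/4$.

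For a p.m.f. $g=\pi+y$, we have $T(g)=1+O(\|y\|^2)$ and
$$\langle A^2g,\Sigma_gAg\rangle=\frac1N\langle Ay,A^2y\rangle+\sum_xy(x)\,(Ay)(x)\,(A^2y)(x)+O(\|y\|^4).$$
Hence (11) becomes
$$\Delta(\pi+y)=\Psi_2(y)+\Psi_1(y)+O(1),\tag{15}$$
where
$$\Psi_2(y)=\frac{\langle Ay,(4A/N-I)Ay\rangle}{\|Ay\|^4},\qquad\Psi_1(y)=\frac{4\sum_xy(x)\,(Ay)(x)\,(A^2y)(x)}{\|Ay\|^4}.$$
Each $\Psi_j$ is homogeneous of degree $-j$. Fix a unit eigenvector $v$ attaining $\gamma$. Then
$$\Psi_2(rv)=\frac{4\lambda/N-1}{\lambda^2r^2},\qquad\Psi_1(rv)=\frac{4\gamma}{\lambda r}.$$

*The case $N<4\lambda$.* Take $f=\pi+\rho n^{-1/2}v$. Lemma 3.6 and (15) give
$$\Delta_n(f)\ge n\big(c\rho^{-2}-C\rho^{-3}-Ce^{-\rho^2/4}\big)-O(\sqrt n).$$
A large fixed $\rho$ proves (i).

*The case $N>4\lambda$.* Now $\Psi_2(y)\le-c\|y\|^{-2}$, so (15) gives $\Delta(g)\le C-cn\omega(g)$. By (13) and Jensen's inequality, $\mathbb E\omega(p)\ge\omega(f)/4$. Since $\omega\le1$, Lemma 3.6(b) yields
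$$\Delta_n(f)\le C-(cn-C\sqrt n)\,\omega(f)\le C$$
for large $n$. The matching lower bound is Proposition 3.2.

*The case $N=4\lambda>5$.* Let $\Pi$ be the orthogonal projection on the sum of the eigenspaces of $A$ with eigenvalues in $(0,\lambda)$. It is nonzero because $N>5$. Put $\zeta(y)=\|\Pi y\|/\|y\|^2$. Then $-\Psi_2\asymp\zeta^2$.

The function $\Psi_1$ is Lipschitz on the unit sphere, and $y/\|y\|$ is within $2\|\Pi y\|/\|y\|$ of a unit eigenvector for $\lambda$. So $\Psi_1(y)\le4\gamma/(\lambda\|y\|)+C\zeta(y)$, and
$$\Delta(\pi+y)\le C\gamma/\|y\|-c\,\zeta(y)^2+C.$$
Let $Y=n\|\Pi p\|^2$. The quantity $n\omega(p)^2Y$ is at most $\zeta(p-\pi)^2$ when $p\notin B$, and at most $n$ when $p\in B$. Writing $t^2=n\omega(f)$, we deduce from Lemma 3.6(b) and (13) that
$$\Delta_n(f)\le C\gamma t-\frac{ct^4}n\,\mathbb E(Y\beta^{-2})+\frac{Ct^2}{\sqrt n}+C.$$

As $\min f\ge1/(2N)$, we have $\Sigma_f\ge I/(2N)$ on the vectors with sum zero. Thus $\mathbb EY\ge c(1+n\|\Pi f\|^2)$, while (5) gives $\mathbb E(Y\beta^2)\le C(1+n\|\Pi f\|^2)$. By the Cauchy–Schwarz inequality,
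$$\mathbb E(Y\beta^{-2})\ge\frac{(\mathbb EY)^2}{\mathbb E(Y\beta^2)}\ge c.$$
Absorbing the term $t^2/\sqrt n$, we arrive at
$$\Delta_n(f)\le C\gamma t-ct^4/n+C\le C\gamma^{4/3}n^{1/3}+C.$$
With Proposition 3.2, this completes (iv). It also gives the upper bound in (iii).

For the lower bound in (iii), take $f=\pi+rv$ with $r=\rho n^{-1/3}$. Then $\Pi p=\Pi e$, so (13) gives $\zeta(p-\pi)^2\le C\beta^2\varepsilon^2r^{-4}$ for $p\notin B$. Apply this bound to $\Psi_2$, and Lemma 3.6(c) to $\Psi_1$. By parts (a) and (b) of the lemma,
$$\Delta_n(f)\ge n^{1/3}\Big(\frac{4\gamma}{\lambda\rho}-\frac C{\rho^4}\Big)-O(n^{1/6}).$$
A large fixed $\rho$ proves (iii).

*The case $N=4\lambda=5$.* Here $A=\frac54I$ on the vectors with sum zero. Hence $\Psi_2=0$ and $|\Psi_1(y)|\le4\gamma/(\lambda\|y\|)$. Also $\lambda V=1+O(r^2)$.

By Lagrange multipliers, a vector attaining $\gamma$ takes only two values. Comparing the possible multiplicities gives $v=(4,-1,-1,-1,-1)/\sqrt{20}$, up to order, and $\gamma=3/\sqrt{20}$.

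Fix $\theta\in(0,1)$. If $5nr^2\le(1-\theta)\log n$, then $n\Pr(p\in B)\ge n^{(1+\theta)/2-o(1)}$ by Lemma 3.6(a). The other terms in Lemma 3.6(b) are $O(\sqrt n)$, so $\Delta_n(f)<0$ for large $n$.

If $5nr^2>(1-\theta)\log n$, parts (b) and (c) give
$$\Delta_n(f)/V\le4\gamma/r+O(\sqrt n/\log n).$$
Equality holds, up to the same error, for $f=\pi+rv$ with $5nr^2=(1+\theta)\log n$, because then $n\Pr(p\in B)=n^{(1-\theta)/2+o(1)}$. Letting $\theta\to0$, we find
$$D_n^*\sim4\gamma\sqrt{5n/\log n}=6\sqrt{n/\log n}.\qquad\square$$

## 4. Illustrations

The theorems are first applied to classical kernels. Cross-validation is then compared with the plug-in rule of [12].

### 4.1. Classical kernels

*Symmetric triangular kernels on $\mathbb Z$.* All of Theorem 3.4 applies, by Proposition 2.1. The function $\Delta$ is unchanged when $A$ is rescaled, so take $A(0,0)=1$. Then $T\ge1-m$, $\|A\|\le2$, and $|Af|\le m$ pointwise. By (11),
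$$Q\Delta\le-T(T-8m)+4m^2,$$
which is negative for $m\le1/10$. Whatever the arm, cross-validation thus beats the frequencies for large $n$ at every $f$ with $\max f\le1/10$.

In the other direction, take $a=1$ and $f=(1/5,3/5,1/5)$ on three consecutive integers. Then $T=4/5$, $Q=1/5$, $\Delta=26/5$ and $V=14/25$. So $D_\infty\ge65/7$ for this kernel: more than nine observations can be lost.

*Finite sets.* The kernel of Aitchison and Aitken [1] on $N$ categories is (12) with $w$ uniform on $\mathcal S\setminus\{0\}$, and has $\lambda=N/(N-1)$.

The triangular kernel with $a=1$, wrapped on a cycle of length $N\ge3$, is (12) with $w(\pm1)=1/2$ and $b=2/3$. It has $\lambda=1+\cos(\pi/N)$ for odd $N$. For even $N$, it has $\lambda=2$ and $\gamma=0$.

Finally, for $w$ uniform on $\{\pm1,\pm2\}$ in $\mathbb Z/6\mathbb Z$, we have $\lambda=3/2$. The eigenvector $(2,-1,-1,2,-1,-1)$ shows that $\gamma>0$. All four regimes therefore occur (Table 1).

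**Table 1.** Worst-case number of observations wasted by cross-validation.

| Kernel | Support | $D_n$ |
|---|---|---|
| Triangular, any arms | $\mathbb Z$ | $\asymp1$ |
| Triangular, $a=1$ | cycle, $3\le N\le7$ | $\asymp n$ |
| Triangular, $a=1$ | cycle, $N\ge8$ | $\asymp1$ |
| Four nearest neighbours | cycle, $N=6$ | $\asymp n^{1/3}$ |
| Aitchison–Aitken | $2\le N\le4$ | $\asymp n$ |
| Aitchison–Aitken | $N=5$ | $\sim6\sqrt{n/\log n}$ |
| Aitchison–Aitken | $N\ge6$ | $\asymp1$ |

### 4.2. Comparison with the plug-in rule

Put $\mu_j(a)=\sum_{l=1}^al^j\log\{(a+1)/l\}$. For the generalized triangular kernel in its original parameters, formula (2) of [12], with $f$ replaced by $p$, is
$$\tilde h_i=\frac{\mu_0(a_i)}{2\mu_0(a_i)^2+\mu_2(a_i)^2W/2},\qquad W=n\|p^{(2)}\|^2,\quad i=1,2.$$
We take $p^{(2)}=(\tau_1-2I+\tau_{-1})p$; the proof below is the same for any fixed second-order difference stencil. In the application of [12], where $(a_1,a_2)=(1,2)$, this rule and cross-validation have nearly equal errors. Their worst cases are very different.

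**Proposition 4.1.** *Let $a_1=1$ and $a_2\ge2$. For large $n$, $\sup_f\mathbb E\|K_{\tilde h}p-f\|^2\ge cn^{-3/5}$. The plug-in rule can therefore waste all but $O(n^{3/5})$ observations.*

**Proof.** The mean $\nu(W)=\sum_yy\kappa_{\tilde h}(y)$ is continuous in $W$. As $W\to\infty$,
$$W\nu(W)\longrightarrow2\Big\{\frac{\mu_0(a_2)\mu_1(a_2)}{\mu_2(a_2)^2}-1\Big\}<0.$$
So $\nu$ does not vanish on some half-line $[W_0,\infty)$.

Let $\varphi$ be a smooth compactly supported density. Take $f(x)$ proportional to $\varphi(x/\ell)$, with $\ell=\rho n^{1/5}$. Then $n\|f^{(2)}\|^2\to\rho^{-5}\int(\varphi'')^2$.

The event $\{n\varepsilon^2\le2\}$ has probability at least $1/2$, and on it $|\sqrt W-\sqrt n\|f^{(2)}\||\le4\sqrt2$. Fix $\rho$ small enough. On this event and for large $n$, $W$ then stays in a fixed compact subset of $[W_0,\infty)$, so that $|\nu(W)|\ge c$. Taylor's formula gives
$$\|K_{\tilde h}p-f\|\ge\|K_{\tilde h}f-f\|-\varepsilon\ge c\ell^{-3/2}-C\ell^{-5/2}-\sqrt{2/n}\ge c'n^{-3/10}.$$
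Squaring and taking expectations proves the risk bound. The last assertion follows since $V\le1$. □
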